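\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lmo}{\operatorname{lmo}}
\newcommand{\algn}{\textsf{Ringmaster~LMO}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Momentum as Delay: A Short Analysis of Ringmaster LMO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\algn{} is an asynchronous momentum method built on a linear minimization
oracle (LMO). Sadiev, Maranjyan, Ilin and Richt\'arik bounded its iteration
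and time complexity under $(L_0,L_1)$-smoothness, both for tuned constant
parameters and for a parameter-agnostic schedule. We give a short,
self-contained proof of these four bounds, with the same assumptions and
parameters. After rescaling, the momentum equals noise plus the mean gradient
at a random past iterate whose age has an exponential tail. A single integral
then bounds its bias in terms of the current gradient alone. The result is a
descent inequality that holds step by step and telescopes under either
schedule. No recursion for the momentum error, exchange of sums, or
sum--product estimate is needed. The time bounds follow by counting the
gradients that one worker can lose.
\end{abstract}

\section{Introduction}

Normalized SGD, sign descent and Muon all move along a direction that
minimizes a linear function over a norm ball \citep{pethick2025}.
\citet{sadiev2026} introduced an asynchronous method for this whole family,
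\algn, in which the server ignores gradients whose delay reaches a threshold.
Their main result is a convergence rate under generalized smoothness. It comes
in a fixed-parameter and a parameter-agnostic version, each with a
corresponding bound on running time.

Their proof unrolls a recursion for the error $m_{k+1}-\nabla f(x_k)$ between
the momentum and the gradient. This produces four contributions: drift,
staleness, noise and initialization. When $L_1>0$, the bounds on the first two
contain the gradient norms at all earlier iterates. These norms can be
absorbed only after summing over the run and reordering double sums. For
decreasing stepsizes, that takes sum--product estimates imported from
\citet{hubler2024} and eight separately bounded terms. We therefore ask:
\begin{center}
\emph{Can each step be analyzed without reference to earlier gradient norms?}
\end{center}
It can. We regard momentum as an additional, random delay. Gradients can grow
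exponentially with distance, but the momentum weights decay exponentially with
age. For the stepsizes in question, the decay is at least eight times as fast
as the growth, apart from an initial phase of the parameter-agnostic schedule.

\begin{table}[h]
\centering
\caption{How the two proofs treat each source of difficulty.}
\label{tab:comparison}
\medskip
\small
\begin{tabular}{lll}
\toprule
 & \citet{sadiev2026} & This paper\\
\midrule
Drift and staleness & two sums over past gradient norms & one integral\\
Terms containing $L_1$ & absorbed after reordering sums & absorbed within the step\\
Initial momentum & separate bias term & removed by rescaling\\
Decreasing schedule & quoted sum--product estimates & ratio of consecutive weights\\
Running time & quoted lemma, applied in blocks & one count over the whole run\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
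\item \textbf{One descent inequality for both schedules.}
Lemma~\ref{lem:step} handles momentum, delay and generalized smoothness
together. Summing it proves Theorems~4.1 and~4.4 of \citet{sadiev2026}, with
explicit constants; see Theorems~\ref{thm:fixed} and~\ref{thm:agnostic}.
\item \textbf{One time bound for all non-decreasing thresholds.}
Lemma~\ref{lem:time} converts these rates into their Theorems~4.3 and~4.6; see
Theorems~\ref{thm:fixed-time} and~\ref{thm:agnostic-time}.
\item \textbf{No imported lemmas.}
We start from the assumptions, and prove even the standard consequences of
generalized smoothness.
\end{itemize}
Table~\ref{tab:comparison} sets the two arguments side by side.

\subsection{Related work}

\paragraph{Normalized and LMO-based momentum.}
The usual analysis combines a descent inequality with an error recursion, as
in \citet{cutkosky2020}. \citet{pethick2025} and \citet{kovalev2025} treat
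general norms, and \citet{peng2026} apply this pattern to practical Muon under
gradient-dependent smoothness. We keep the descent inequality and drop the
recursion. The estimates in Lemma~\ref{lem:smooth} are known
\citep{chen2023,gorbunov2025}; versions for general norms are in
\citet[Lemma~A.2]{sadiev2026}. Our rescaling of the momentum is the bias
correction of \citet{kingma2015}, used only in the analysis.

\paragraph{Asynchronous stochastic optimization.}
The threshold rule is due to \citet{maranjyan2025}, who bound the duration of
$R$ updates under a constant threshold $R$. \citet{wu2026} combine it with
normalized momentum for Euclidean smooth objectives, and \citet{zmushko2026}
study LMO updates with a fixed delay. Lemma~\ref{lem:time} is a whole-run
counterpart of the bound of \citet{maranjyan2025}. It uses the fact that the
delay intervals of one worker are disjoint, which also underlies the
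average-delay bounds of \citet{mishchenko2022} and \citet{koloskova2022}.

\paragraph{Closest arguments.}
The only earlier proof of the four theorems that we know is that of
\citet{sadiev2026}. The closest precedent for our bias estimate is
\citet{crawshaw2022}. They compare recent gradients directly with the current
one, within a window of iterates at distance about $1/L_1$, and control older
gradients by a bound on a sublevel set. We need neither the window nor that
bound. \citet{mitliagkas2016} observed that geometrically distributed
staleness acts like momentum, and we use this correspondence in the opposite
direction. Exponentially weighted random past iterates also appear in the
nonsmooth analysis of \citet{zhang2024}. Finally, the parameter-agnostic
stepsizes and momentum, and the division of the run into an initial and a
convergent phase, come from \citet{hubler2024}.

\section{Preliminaries and setup}
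We work in the setting of \citet{sadiev2026}. Throughout, $\cO(\cdot)$ hides
only absolute constants.

\subsection{Optimization model and LMO geometry}
The objective is a differentiable function
$f(x)=\E_{\xi\sim\mathcal D}[f(x;\xi)]$ on $\R^d$. Fix a norm $\norm{\cdot}$
with dual norm $\norm{\cdot}_*$, and put
$\rho\coloneqq\sup_{z\ne0}\norm{z}_*/\norm{z}_2$. The oracle $\lmo(y)$ returns
a minimizer of $\inp{y}{\cdot}$ over the unit ball, with $\lmo(0)=0$. We use
only that
\begin{equation}\label{eq:lmo}
\norm{\lmo(y)}\le1,\qquad \inp{y}{\lmo(y)}=-\norm{y}_* .
\end{equation}
A random point $x$ is $\varepsilon$-stationary if
$\E\norm{\nabla f(x)}_*\le\varepsilon$.

\subsection{Function and oracle assumptions}
\begin{assumption}[Lower boundedness]\label{ass:lower}
We have $f\ge f^*$ for some $f^*\in\R$. Write $\Delta_0\coloneqq f(x_0)-f^*$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{ass:noise}
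At every $x$, we have $\E[\nabla f(x;\xi)]=\nabla f(x)$ and
$\E\norm{\nabla f(x;\xi)-\nabla f(x)}_2^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[$(L_0,L_1)$-smoothness]\label{ass:smooth}
Let $L_0,L_1\ge0$ and $\ell(x)\coloneqq L_0+L_1\norm{\nabla f(x)}_*$. For all
$x,y$,
\[
\norm{\nabla f(y)-\nabla f(x)}_*\le\norm{y-x}\sup_{z\in[x,y]}\ell(z).
\]
\end{assumption}
As usual, the supremum over the segment $[x,y]$ is understood to be finite, as
it is whenever $\nabla f$ is continuous.

\subsection{Distributed computation model}
There are $n$ workers, and communication is instantaneous. Each computation
uses a fresh independent sample from $\mathcal D$. The order of arrivals does
not depend on the samples, so we treat the delays as deterministic. The next
assumption is needed only for the time bounds.
\begin{assumption}[Fixed computation model]\label{ass:time}
Worker $i$ spends $\tau_i$ seconds on each gradient, where
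$0<\tau_1\le\dots\le\tau_n$. For $m\in[n]=\{1,\dots,n\}$, put
$H_m\coloneqq m/\sum_{i=1}^m\tau_i^{-1}$.
\end{assumption}

\section{Ringmaster LMO method}
All workers begin at $x_0$. Suppose that the server has made $k$ updates when
a gradient computed at $x_{k-\delta}$ arrives. If $\delta\ge R_k$, the server
discards it. Otherwise we call it $g_k$, write $\delta_k=\delta$, and the
server sets
\[
m_{k+1}=\begin{cases}\alpha_{\mathrm{init}}\,g_0,&k=0,\\
(1-\alpha_k)m_k+\alpha_kg_k,&k\ge1,\end{cases}
\qquad x_{k+1}=x_k+\eta_k\lmo(m_{k+1}).
\]
In both cases the worker restarts at once from the newest iterate.
\citet{sadiev2026} analyze two schedules.

\paragraph{Fixed parameters.}
For a horizon $K\ge1$, take $\alpha_{\mathrm{init}}=\alpha_k=\alpha$,
$R_k=1/\alpha$ and $\eta_k=\eta$, where
\begin{equation}\label{eq:F}
\alpha=\min\left\{1,\frac{\sqrt{L_0\Delta_0}}{\rho\sigma\sqrt K}\right\},
\qquad
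\eta=\min\left\{\sqrt{\frac{\alpha\Delta_0}{L_0K}},\frac{\alpha}{8L_1}\right\}.
\tag{F}
\end{equation}
These formulas presuppose $L_0\Delta_0>0$, and $1/0$ is read as $\infty$.
Substituting $\alpha$ into $\eta$ gives exactly the minimum of four terms (two
if $L_1=0$) in the original statement.

\paragraph{Parameter-agnostic schedule.}
For a scale $\gamma>0$, take
\begin{equation}\label{eq:P}
\alpha_{\mathrm{init}}=R_0=1,\qquad
\alpha_k=\frac1{R_k}=\frac1{\sqrt k}\quad(k\ge1),\qquad
\eta_k=\frac{\gamma}{(k+1)^{3/4}}\quad(k\ge0).
\tag{P}
\end{equation}

\section{Theoretical analysis}
We state the results here and prove them in the appendices. Write
\[
G_k\coloneqq\E\norm{\nabla f(x_k)}_*,\qquad \Delta_k\coloneqq\E f(x_k)-f^*.
\]

\subsection{Fixed-parameter version}
\begin{theorem}[Fixed-parameter iteration complexity; proof in
Appendix~\ref{app:fixed}]\label{thm:fixed}
Under Assumptions~\ref{ass:lower}--\ref{ass:smooth}, schedule \eqref{eq:F}
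gives, for every $K\ge1$,
\begin{equation}\label{eq:fixed}
\frac1K\sum_{k=0}^{K-1}G_k\le
80\sqrt{\frac{L_0\Delta_0}{K}}
+80\frac{(L_0\Delta_0)^{1/4}\sqrt{\rho\sigma}}{K^{1/4}}
+64\frac{L_1\Delta_0}{K}
+64\frac{L_1\rho\sigma\sqrt{\Delta_0}}{\sqrt{L_0K}}
+32\frac{\rho\sigma}{\sqrt K}.
\end{equation}
Hence an $\varepsilon$-stationary iterate is reached within $K_\varepsilon$
updates, where
\[
K_\varepsilon=\cO\left(\frac{L_0\Delta_0}{\varepsilon^2}
+\frac{L_1\Delta_0}{\varepsilon}+V\right),\qquad
V\coloneqq\frac{L_0\Delta_0(\rho\sigma)^2}{\varepsilon^4}
+\frac{L_1^2\Delta_0(\rho\sigma)^2}{L_0\varepsilon^2}
+\frac{(\rho\sigma)^2}{\varepsilon^2}.
\]
\end{theorem}

\paragraph{Discussion.}
These are the five terms of \citet[Theorem~4.1]{sadiev2026}. In the original
proof, the last one arises from the bias of the initial momentum. Here it is
the statistical error of the early steps, when few gradients have been
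averaged.

\paragraph{Time complexity.}
The following lemma serves both schedules.
\begin{lemma}[Duration of $K$ updates; proof in
Appendix~\ref{app:time}]\label{lem:time}
Let Assumption~\ref{ass:time} hold, and let $R_k>0$ be non-decreasing. The
first $K$ updates take time
\[
T(K)\le\min_{m\in[n]}H_m\left(1+\sum_{k=0}^{K-1}\frac1{R_k}+\frac Km\right).
\]
\end{lemma}

\begin{theorem}[Fixed-parameter time complexity; proof in
Appendix~\ref{app:time}]\label{thm:fixed-time}
In the setting of Theorem~\ref{thm:fixed}, and under
Assumption~\ref{ass:time}, an $\varepsilon$-stationary iterate is reached in
time
\[
\cO\left(\min_{m\in[n]}H_m\left(\frac{L_0\Delta_0}{\varepsilon^2}
+\frac{L_1\Delta_0}{\varepsilon}+\frac{\sqrt{L_0\Delta_0}}{\varepsilon}
+\frac Vm\right)\right).
\]
\end{theorem}

\subsection{Parameter-agnostic case}
\begin{theorem}[Parameter-agnostic iteration complexity; proof in
Appendix~\ref{app:agnostic}]\label{thm:agnostic}
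Let Assumptions~\ref{ass:lower}--\ref{ass:smooth} hold, and use schedule
\eqref{eq:P} with any $\gamma>0$. Put $\lambda=L_1\gamma$ and $q=1+32\lambda$.
For every $K\ge1$,
\begin{equation}\label{eq:agnostic}
\min_{0\le k<K}G_k\le
\frac{272\,q^4e^{4\lambda q}\,(\Delta_0/\gamma+L_0\gamma)
+(448L_0\gamma+32\rho\sigma)\log(eK)}{K^{1/4}}.
\end{equation}
The right side is $\cO(\Psi K^{-1/4}\log(eK))$ in each of the following cases,
where $\eta>0$ is arbitrary:
\begin{itemize}
\item $L_1=0$, $\gamma=\eta$ and $\Psi=\Delta_0/\eta+L_0\eta+\rho\sigma$;
\item $L_1>0$, $\gamma=\eta/17$ and
$\Psi=e^{L_1^2\eta^2}(\Delta_0/\eta+L_0\eta)+\rho\sigma$;
\item $L_1>0$, $\gamma=1/(17L_1)$ and $\Psi=L_1\Delta_0+L_0/L_1+\rho\sigma$.
\end{itemize}
Hence, for $0<\varepsilon\le\Psi$, an $\varepsilon$-stationary iterate is
reached within
$K_\varepsilon=\cO\big((\Psi/\varepsilon)^4\log^4(e\Psi/\varepsilon)\big)$
updates.
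\end{theorem}

\paragraph{Discussion.}
The three cases are those of \citet[Theorem~4.4]{sadiev2026}. That statement
uses the asymptotic forms $\log K$ and $\log(1/\varepsilon)$. We write the
logarithms so that the bounds hold also at $K=1$ and uniformly in $\Psi$.
Inequality~\eqref{eq:agnostic} says slightly more, since its exponential
factor does not multiply the logarithm.

\paragraph{Time complexity.}
Growing thresholds require no further argument.
\begin{theorem}[Parameter-agnostic time complexity]\label{thm:agnostic-time}
In each case of Theorem~\ref{thm:agnostic}, under Assumption~\ref{ass:time}
and for $0<\varepsilon\le\Psi$, an $\varepsilon$-stationary iterate is reached
in time
\[
\widetilde\cO\left(\min_{m\in[n]}H_m\left(\frac{\Psi^2}{\varepsilon^2}
+\frac{\Psi^4}{m\varepsilon^4}\right)\right),
\]
where $\widetilde\cO$ also hides powers of $\log(e\Psi/\varepsilon)$.
\end{theorem}
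\begin{proof}
Here $\sum_{k<K}1/R_k\le1+2\sqrt K$, so Lemma~\ref{lem:time} gives
$T(K)\le\min_mH_m(4\sqrt K+K/m)$. Take $K=K_\varepsilon$.
\end{proof}

\section{Conclusion}
Treating momentum as a delay with an exponential tail reduces both convergence
rates of \algn{} to one descent inequality. The method and its rates are due
to \citet{sadiev2026}; our contribution is the argument. We have not revisited
their appendix on time-varying worker speeds, which uses the iteration bounds
only through their statements.

\appendix

\section{Auxiliary lemmas}
The first lemma records what we need from smoothness.

\begin{lemma}\label{lem:smooth}
Let Assumptions~\ref{ass:lower} and~\ref{ass:smooth} hold. If
$\norm{y-x}\le D$, then
\begin{align}
\norm{\nabla f(y)-\nabla f(x)}_*&\le\ell(x)\,De^{L_1D},\label{eq:grad}\\
f(y)&\le f(x)+\inp{\nabla f(x)}{y-x}+\tfrac12\ell(x)\,D^2e^{L_1D}.
\label{eq:value}
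\end{align}
Moreover, for every $h>0$ with $L_1h\le1/2$,
\begin{equation}\label{eq:initial}
hG_0\le2(\Delta_0+L_0h^2).
\end{equation}
\end{lemma}
\begin{proof}
Cut $[x,y]$ into $N>L_1D$ equal pieces. If $M$ is the supremum of $\ell$ on a
piece starting at $v$, then Assumption~\ref{ass:smooth} gives
$M\le\ell(v)+L_1MD/N$. Chaining the pieces yields
$\sup_{[x,y]}\ell\le\ell(x)(1-L_1D/N)^{-N}$, and this bound tends to
$\ell(x)e^{L_1D}$ as $N\to\infty$. So $\nabla f$ is
$\ell(x)e^{L_1D}$-Lipschitz on $[x,y]$, which gives \eqref{eq:grad} and, by
integration, \eqref{eq:value}. Finally, \eqref{eq:value} with $x=x_0$ and
$y=x_0+h\lmo(\nabla f(x_0))$, together with $e^{1/2}\le2$, gives
\[
0\le\Delta_0-hG_0+(L_0+L_1G_0)h^2\le\Delta_0+L_0h^2-\tfrac12hG_0.\qedhere
\]
\end{proof}

Each $x_k$ lies in a deterministic ball, so the lemma also shows that $G_k$
and $\Delta_k$ are finite.

Now fix $k$. By definition, $m_{k+1}=\sum_{t=0}^kw_tg_t$, where
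$w_t=\alpha_t\prod_{i=t+1}^k(1-\alpha_i)$, with $\alpha_{\mathrm{init}}$ in
place of $\alpha_t$ when $t=0$. We normalize these weights and index them by
age:
\[
p_j\coloneqq\frac{w_{k-j}}{w_0+\dots+w_k}\quad(0\le j\le k),\qquad
p_j\coloneqq0\quad(j>k).
\]
This probability distribution depends on $k$, although the notation does not
show it.

\begin{lemma}[Momentum weights]\label{lem:weights}
Under either schedule, $p_{j+1}\le e^{-1/R_k}p_j$ for all $j\ge0$. Moreover,
$p_0\le\alpha+\frac1{k+1}$ under \eqref{eq:F}, and $p_0=1/R_k$ under
\eqref{eq:P}.
\end{lemma}
\begin{proof}
Under \eqref{eq:F}, we have $w_{k-j}=\alpha(1-\alpha)^j$ and
$1-\alpha\le e^{-\alpha}$. Since $(1-\alpha)^{k+1}\le1/(1+(k+1)\alpha)$,
\[
p_0=\frac{\alpha}{1-(1-\alpha)^{k+1}}\le\alpha+\frac1{k+1}.
\]
Under \eqref{eq:P}, the $w_t$ sum to one, so $p_0=w_k=1/R_k$. If $k\ge1$, then
$w_0=0$ because $\alpha_1=1$. For $2\le t\le k$, the inequality
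$\frac{1-a}{1+a}\le e^{-2a}$ on $[0,1]$ gives
\[
\frac{w_{t-1}}{w_t}=\frac{\sqrt t-1}{\sqrt{t-1}}
=\sqrt{\frac{1-\alpha_t}{1+\alpha_t}}\le e^{-\alpha_t}\le e^{-1/R_k}.\qedhere
\]
\end{proof}

The next lemma is the core of the paper. Its parameter $r$ is the scale of the
distance traveled in $R_k$ updates.

\begin{lemma}[One-step descent]\label{lem:step}
Let Assumptions~\ref{ass:lower}--\ref{ass:smooth} hold, use either schedule,
and fix $k$. Suppose that $r\ge\eta_k$ is a deterministic number with
\begin{equation}\label{eq:radius}
L_1r\le\frac18\qquad\text{and}\qquad
\norm{x_k-x_{k-a}}\le\frac{a}{R_k}\,r\quad\text{for }a=0,\dots,k.
\end{equation}
Then
\[
\tfrac18\eta_kG_k\le\Delta_k-\Delta_{k+1}
+\eta_k\big(7L_0r+2\rho\sigma\sqrt{p_0}\big).
\]
\end{lemma}
\begin{proof}
Let $y_j=x_{k-j-\delta_{k-j}}$ be the point at which $g_{k-j}$ was computed.
The vector $\bar m=\sum_{j=0}^kp_jg_{k-j}$ is a positive multiple of
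$m_{k+1}$, and $\bar m-\nabla f(x_k)=b+z$, where
\[
b=\sum_{j=0}^kp_j\big(\nabla f(y_j)-\nabla f(x_k)\big),\qquad
z=\sum_{j=0}^kp_j\big(g_{k-j}-\nabla f(y_j)\big).
\]

\emph{Bias.} Since $\delta_{k-j}<R_{k-j}\le R_k$, condition \eqref{eq:radius}
gives $\norm{y_j-x_k}\le r(1+j/R_k)$. By \eqref{eq:grad},
\[
\norm{b}_*\le r\,\ell(x_k)\sum_jp_j\,\varphi(j/R_k),\qquad
\varphi(s)\coloneqq(1+s)e^{(1+s)/8}.
\]
Let $J$ be a random index with law $(p_j)$. Lemma~\ref{lem:weights} gives
$\Pr(J\ge j)=\sum_{i\ge0}p_{i+j}\le e^{-j/R_k}$. Hence
$\Pr(J/R_k\ge s)\le e^{-s}$ for all real $s\ge0$; that is, $J/R_k$ is
stochastically dominated by a standard exponential variable. As $\varphi$ is
increasing,
\[
\sum_jp_j\,\varphi(j/R_k)\le\int_0^\infty\varphi(s)e^{-s}\,ds
=e^{1/8}\left(\frac87+\frac{64}{49}\right)<3.
\]
Thus $\norm{b}_*\le3r\,\ell(x_k)$ on every sample path.

\emph{Noise.} The iterates $x_0,\dots,x_t$ are determined by
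$g_0,\dots,g_{t-1}$, and $g_t$ uses a sample independent of these. In order of
arrival, the summands of $z$ are therefore martingale differences, hence
orthogonal in $L^2$. Since $p_j\le p_0$,
\[
\E\norm{z}_*\le\rho\big(\E\norm{z}_2^2\big)^{1/2}
\le\rho\sigma\Big(\sum_jp_j^2\Big)^{1/2}\le\rho\sigma\sqrt{p_0}.
\]

\emph{Descent.} Let $u=\lmo(m_{k+1})$. By \eqref{eq:lmo} and homogeneity,
$\inp{\bar m}{u}=-\norm{\bar m}_*$, so
\[
\inp{\nabla f(x_k)}{u}\le-\norm{\bar m}_*+\norm{b+z}_*
\le-\norm{\nabla f(x_k)}_*+2\norm{b}_*+2\norm{z}_*.
\]
Apply \eqref{eq:value} with $D=\eta_k\le r$. Its last term is at most
$\eta_kr\,\ell(x_k)$, and therefore
\[
f(x_{k+1})\le f(x_k)
+\eta_k\big(-\norm{\nabla f(x_k)}_*+7r\,\ell(x_k)+2\norm{z}_*\big).
\]
Now use $7r\,\ell(x_k)\le7L_0r+\frac78\norm{\nabla f(x_k)}_*$ and take
expectations.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
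\begin{proof}
Each step has length at most $\eta$, so Lemma~\ref{lem:step} applies at every
$k$ with
\[
r=\frac\eta\alpha
=\min\left\{\sqrt{\frac{\Delta_0}{L_0\alpha K}},\frac1{8L_1}\right\}.
\]
Sum over $k<K$, using $\sqrt{p_0}\le\sqrt\alpha+(k+1)^{-1/2}$ and
$\Delta_K\ge0$. The choice of $\alpha$ ensures
$\rho\sigma\sqrt\alpha\le\sqrt{L_0\Delta_0/(\alpha K)}$, so
\begin{align*}
\frac1K\sum_{k=0}^{K-1}G_k
&\le\frac{8\Delta_0}{r\alpha K}+56L_0r+16\rho\sigma\sqrt\alpha
+\frac{32\rho\sigma}{\sqrt K}\\
&\le80\sqrt{\frac{L_0\Delta_0}{\alpha K}}+\frac{64L_1\Delta_0}{\alpha K}
+\frac{32\rho\sigma}{\sqrt K}.
\end{align*}
Substituting
$1/(\alpha K)=\max\{1/K,\ \rho\sigma/\sqrt{L_0\Delta_0K}\}$ gives
\eqref{eq:fixed}.

For the complexity bound, put $A=L_0\Delta_0/\varepsilon^2$ and
$B=L_1\Delta_0/\varepsilon$. If $A+B\le1/16$, then \eqref{eq:initial} with
$h=4\Delta_0/\varepsilon$ gives $G_0\le(\frac12+8A)\varepsilon\le\varepsilon$,
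and no update is needed. Otherwise take
$K_\varepsilon=\lceil c(A+B+V)\rceil=\cO(A+B+V)$. For a large absolute
constant $c\ge1$, each term of \eqref{eq:fixed} is then at most
$\varepsilon/5$.
\end{proof}

\section{Proof of Theorem~\ref{thm:agnostic}}\label{app:agnostic}
\begin{proof}
For $k\ge1$ and $0\le a\le k$, comparison with an integral and the inequality
$(k-a)^{1/4}\ge(k-a)k^{-3/4}$ give
\begin{equation}\label{eq:path}
\norm{x_k-x_{k-a}}\le4\gamma\big(k^{1/4}-(k-a)^{1/4}\big)
\le4\gamma\,ak^{-3/4}.
\end{equation}
Let $k_0=\lfloor(32\lambda)^4\rfloor+1$, so that
$32\lambda\le k_0^{1/4}\le q$.

\emph{From $k_0$ on.} By \eqref{eq:path}, Lemma~\ref{lem:step} applies to each
$k\ge k_0$ with $r=4\gamma k^{-1/4}$. Since $\sqrt{p_0}=k^{-1/4}$, it gives
\[
\tfrac18\eta_kG_k\le\Delta_k-\Delta_{k+1}
+\frac{\gamma(28L_0\gamma+2\rho\sigma)}{k}.
\]
If $K\ge2k_0$, then $\sum_{k=k_0}^{K-1}\eta_k\ge\gamma K^{1/4}/2$, and summing
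yields
\begin{equation}\label{eq:tail}
K^{1/4}\min_{k<K}G_k\le\frac{16\Delta_{k_0}}{\gamma}
+(448L_0\gamma+32\rho\sigma)\log(eK).
\end{equation}

\emph{Before $k_0$.} We treat the first $k_0$ updates as a single move, of
length at most $4q\gamma$ by \eqref{eq:path}. Put
$\Gamma=\Delta_0+L_0\gamma^2$. Inequality \eqref{eq:initial} with $h=\gamma/q$
gives $\gamma G_0\le2q\Gamma$, and so
$\gamma^2\ell(x_0)\le(1+2\lambda q)\Gamma\le q^2\Gamma$. Then \eqref{eq:value}
with $D=4q\gamma$ gives
\[
\Delta_{k_0}\le\Gamma+8q^2\Gamma+8q^4e^{4\lambda q}\Gamma
\le17q^4e^{4\lambda q}\Gamma.
\]
Together with \eqref{eq:tail}, this proves \eqref{eq:agnostic} for
$K\ge2k_0$. If $K<2k_0$, then $K^{1/4}G_0\le2qG_0\le4q^2\Gamma/\gamma$, so
\eqref{eq:agnostic} holds again.

\emph{The three cases.} In the first and third, $\lambda$ equals $0$ or
$1/17$, so $q^4e^{4\lambda q}$ is an absolute constant. In the second,
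$L_1\eta=17\lambda$, and
\[
q^4e^{4\lambda q}=(1+32\lambda)^4e^{4\lambda+128\lambda^2}
=\cO\big(e^{289\lambda^2}\big)=\cO\big(e^{L_1^2\eta^2}\big).
\]
This gives the rate in terms of $\Psi$. For $\varepsilon\le\Psi$, that rate is
at most $\varepsilon$ when
$K=\lceil c(\Psi/\varepsilon)^4\log^4(e\Psi/\varepsilon)\rceil$ and $c$ is a
large absolute constant.
\end{proof}

\section{Time complexity analysis}\label{app:time}
\begin{proof}[Proof of Lemma~\ref{lem:time}]
Put $S=\sum_{j=0}^{K-1}1/R_j$, and consider any time $t<T(K)$. Suppose that a
gradient computed at $x_s$ has been discarded by then, when the server was at
$x_k$. Then $k<K$ and $k-s\ge R_k$, so $\sum_{j=s}^{k-1}1/R_j\ge1$ by
monotonicity. For different computations of one worker, the sets
$\{s,\dots,k-1\}$ are disjoint. Each worker has therefore lost at most $S$
gradients.

Worker $i$ has returned more than $t/\tau_i-1$ gradients by time $t$, while
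fewer than $K$ have been accepted in total. Hence, for every $m\in[n]$,
\[
K>\sum_{i=1}^m\left(\frac t{\tau_i}-1-S\right)
=m\left(\frac t{H_m}-1-S\right).
\]
Thus $t<H_m(1+S+K/m)$ for every $t<T(K)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed-time}]
Take $A$, $B$ and $K=K_\varepsilon$ from Appendix~\ref{app:fixed}. As shown
there, we may assume $A+B>1/16$. Observe that
$V=(\rho\sigma)^2(A^2+B^2+A)/(L_0\Delta_0)$. If $\sigma>0$, then $K\ge V$ and
\eqref{eq:F} imply
\[
\alpha V\le\frac{\sqrt{L_0\Delta_0V}}{\rho\sigma}
=\sqrt{A^2+B^2+A}\le A+B+\sqrt A,
\]
and if $\sigma=0$, then $V=0$. In either case
$1+\alpha K=\cO(A+B+\sqrt A)$. Lemma~\ref{lem:time} now gives
\[
T(K)\le\min_{m\in[n]}H_m\left(1+\alpha K+\frac Km\right)
=\cO\left(\min_{m\in[n]}H_m\left(A+B+\sqrt A+\frac Vm\right)\right).\qedhere
\]
\end{proof}

\end{document}
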